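\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SH}{\mathrm{SH}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Minimizers for subharmonic Lagrangians]{Subharmonicity as a sufficient and a necessary condition in Tonelli's theorem for generalized Lagrangian functionals --- Application to fractional and singular integrals}
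\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider functionals $\int_a^b L(u,K[u],\dot u,K[\dot u],t)\,dt$, where $K$ is any bounded linear operator from $\L^p$ to $\L^q$. A theorem of Bourdin, Odzijewicz and Torres provides a minimizer when $L$ is convex. We attach a wave cone to every $K$, and we prove that convexity can be replaced by subharmonicity along the complex lines of this cone. The new condition is also necessary for a class of operators containing the fractional integrals, the singular integral operators with bounded measurable coefficients and the slowly oscillating Fourier multipliers. For the Hilbert transform it amounts to plurisubharmonicity, and it admits multi-well Lagrangians that are convex in none of their variables. Finally, we show that the characterization fails for every Mikhlin multiplier which is not slowly oscillating.
\end{abstract}

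\maketitle
\tableofcontents

\section{Introduction}

Variational problems with fractional operators go back to the work of Riewe on non-conservative systems \cite{riewe}. Many fractional integrals are in use, so it is convenient to treat them together through a linear operator $K$ and the functional
\begin{equation}\label{eqL}
\LL(u)=\int_a^b L(u,K[u],\dot u,K[\dot u],t)\,dt .
\end{equation}
When $K$ is a Riemann--Liouville integral, $K[\dot u]$ is a Caputo derivative. When $K$ is the Hilbert transform, it is a half-Laplacian.

Existence of minimizers in the Riemann--Liouville and Caputo settings was studied in \cite{bour,botcaputo}. Bourdin, Odzijewicz and Torres \cite[Theorem~1]{bot} then treated every bounded operator $K:\L^p\to\L^q$; see also \cite[Chapter~4]{odzi}. They ask that $\LL$ be coercive and that $L$ be of class $\CC^1$, regular, and convex in its four variables $(x_1,x_2,x_3,x_4)$. Under extra assumptions, they only need convexity in $(x_3,x_4)$. The semicontinuity theorem of Ioffe \cite{ioffe} goes further. For a Lagrangian suitably bounded from below, it shows that convexity in $(x_3,x_4)$ is always enough, and that convexity in $x_3$ is enough when $K$ is compact. These are the best criteria we know for \eqref{eqL}. For a non-compact $K$, they ignore the link between the oscillations of $\dot u$ and those of $K[\dot u]$.

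For differential constraints, such links are the subject of the compensated compactness of Murat and Tartar \cite{tartar}. There, convexity along a wave cone is necessary for lower semicontinuity, and it is sufficient for quadratic integrands. It is not sufficient in general \cite{sverak}, and the exact condition is a form of quasiconvexity \cite{fm}, which is hard to check. Separately convex integrands are a notable exception, due to M\"uller \cite{muller} and to Lee, M\"uller and M\"uller \cite{lmm}. In another direction, (pluri)subharmonic functions have governed sharp inequalities for conjugate functions since the work of Pichorides and Cole; see \cite{gamelin,oy}.

The purpose of this article is to replace convexity, for every bounded $K$, by a pointwise condition of Legendre--Hadamard type that takes $K$ into account. We define a wave cone $\Lambda_K(t)\subset\C^{2d}$ and we prove that subharmonicity of $L$ along this cone yields a minimizer (Theorem~\ref{thmtonelli}). This contains the existence theorems of \cite{bot} and the two consequences of Ioffe's theorem just mentioned. We then show that the condition cannot be weakened at all for a large class of operators, which we call slowly oscillating (Theorem~\ref{thmiff}). Among Mikhlin multipliers, the resulting criterion is valid exactly for the slowly oscillating ones (Theorem~\ref{thmsharp}).

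Here is the plan. Section~\ref{sec2} contains the definition of the wave cone and the existence theorem. Necessity is the subject of Section~\ref{sec3}. In Section~\ref{sec4}, we make the condition explicit for kernel operators and for singular integrals, and we give examples. Section~\ref{sec5} shows that slow oscillation is needed, and Section~\ref{sec6} describes what remains open.

\section{Existence of minimizers for a subharmonic Lagrangian}\label{sec2}

We fix reals $a<b$, a dimension $d\geq1$, exponents $1<p,q<\infty$ and an auxiliary exponent $1<r<\min(p,q,2)$. The following notations are used throughout:
\begin{itemize}
\item $\L^\rho=\L^\rho(a,b;\R^d)$ and $\W^{1,p}=\W^{1,p}(a,b;\R^d)$, and functions on $(a,b)$ are extended to $\R$ by zero;
\item $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set;
\item $K:\L^p\to\L^q$ is a bounded linear operator, and $J[u]=(u,K[u],\dot u,K[\dot u])$;
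\item $\E$ is a nonempty weakly closed subset of $\W^{1,p}$;
\item $L:(\R^d)^4\times[a,b]\to\R\cup\{+\infty\}$ is a normal integrand, that is, $L(x,t)$ is Borel$\,\otimes\,$Lebesgue measurable and lower semicontinuous in $x$;
\item $G(z)=(1+|z_3|^2)^{p/2}+(1+|z_4|^2)^{q/2}$ for $z=(z_3,z_4)\in\R^d\times\R^d$.
\end{itemize}
The letter $C$ stands for constants that may change from line to line. As in \cite{bot}, $\LL$ is \emph{coercive} on $\E$ if $\LL(u_n)\to+\infty$ whenever $u_n\in\E$ and $\|u_n\|_{\W^{1,p}}\to\infty$.

We need the standard facts on Young measures, see \cite{balder} and \cite[Chapter~8]{fl}. A sequence bounded in $\L^1(a,b;\R^N)$ has a subsequence $(X_n)$ that generates a measurable family $(\nu_t)$ of probability measures on $\R^N$. This family is not affected by perturbations that tend to $0$ in measure. For every normal integrand $g$ bounded from below,
\begin{equation}\label{eqyoung}
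\liminf_{n\to\infty}\int_a^b g(X_n,t)\,dt\geq\int_a^b\!\!\int g(x,t)\,d\nu_t(x)\,dt .
\end{equation}
If $g$ is a Carath\'eodory integrand and the functions $g(X_n,t)$ are uniformly integrable, then the integrals on the left converge to the right-hand side.

\subsection{The wave cone of the operator $K$}

Let $\Pi=\R\times(0,\infty)$, with coordinates $(s,y)$. For $w\in\L^\rho(\R;\R^N)$, we introduce the Poisson extension of $w$ and its complex gradient:
\[
Pw(s,y)=\frac1\pi\int_\R\frac{y\,w(x)\,dx}{(s-x)^2+y^2},\qquad
Dw=(\partial_s-i\partial_y)Pw=\frac1{i\pi}\int_\R\frac{w(x)\,dx}{(x-s-iy)^2}\in\C^N .
\]
For a function $h$ on $\Pi$ and $t\in\R$, we set
\[
\|h\|_t=\Big(\iint_{\Gamma(t)}|h|^2\,ds\,dy\Big)^{1/2},\qquad \Gamma(t)=\{(s,y)\in\Pi:\ |s-t|<y\}.
\]
The function $t\mapsto\|Dw\|_t$ is the area function of Lusin. By \cite[Chapter~IV]{stein},
\begin{equation}\label{eqarea}
\int_\R\|Dw\|_t^\rho\,dt\leq C_\rho\int_\R|w|^\rho\,dt\qquad(1<\rho<\infty).
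\end{equation}

By a \emph{cone} we mean a nonempty closed set $\Lambda\subset\C^{2d}$ which is stable under multiplication by complex numbers. A \emph{field of cones} is a family $(\Lambda(t))_{t\in(a,b)}$ such that $t\mapsto\dist(\zeta,\Lambda(t))$ is measurable for each $\zeta$.

\begin{definition}
A sequence $(w_n)$ in $\L^p\times\L^q$ is \emph{polarized} along a field of cones $\Lambda$ if
\[
S_\Lambda(w_n)(t):=\big\|\dist(Dw_n,\Lambda(t))\big\|_t\longrightarrow0\quad\text{in measure on }(a,b).
\]
The field $\Lambda$ is \emph{admissible} for $K$ if $(v_n,K[v_n])$ is polarized along $\Lambda$ whenever $v_n\wto0$ in $\L^p$.
\end{definition}

\begin{lemma}
There is an admissible field $\Lambda_K$ such that every admissible field $\Lambda$ satisfies $\Lambda_K(t)\subset\Lambda(t)$ for almost every $t$. We call it the \emph{wave cone} of $K$.
\end{lemma}

\begin{proof}
The constant field $\C^{2d}$ is admissible. Let $\Lambda_1,\Lambda_2,\dots$ be admissible and let $\Lambda(t)=\bigcap_j\Lambda_j(t)$. This is a field of cones, because countable intersections preserve the measurability of closed-valued maps \cite[Chapter~14]{rw}. Given $\varepsilon>0$, let $B_k$ be the set of those $t$ for which
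\[
\dist(\zeta,\Lambda(t))\leq\varepsilon|\zeta|+k\sum_{j\leq k}\dist(\zeta,\Lambda_j(t))\quad\text{for all }\zeta .
\]
These sets are measurable, and they increase to $(a,b)$ by compactness of the unit sphere. Let $v_n\wto0$ and $w_n=(v_n,K[v_n])$. On $B_k$ we have $S_\Lambda(w_n)\leq\varepsilon\|Dw_n\|_t+k\sum_{j\leq k}S_{\Lambda_j}(w_n)$, and $\|Dw_n\|_t$ is bounded in $\L^r$ by \eqref{eqarea}. As $\varepsilon$ and $k$ are arbitrary, $\Lambda$ is admissible.

Consider now the bounded quantity $I(\Lambda)=\int_a^b\int_{|\zeta|\leq1}\dist(\zeta,\Lambda(t))\,d\zeta\,dt$. Its supremum over admissible fields is attained at the intersection $\Lambda_K$ of a maximizing sequence. If $\Lambda$ is admissible, then $I(\Lambda\cap\Lambda_K)=I(\Lambda_K)$, which forces $\Lambda(t)\cap\Lambda_K(t)=\Lambda_K(t)$ almost everywhere.
\end{proof}

\subsection{A Tonelli-type theorem without convexity}

For a cone $\Lambda$, let $Z(\Lambda)\subset\R^{2d}$ be the real span of $\{\re\zeta:\zeta\in\Lambda\}$. A continuous real function $f$, defined on $Z(\Lambda)$ or on $\R^{2d}$, is \emph{$\Lambda$-subharmonic} if
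\begin{equation}\label{eqsub}
f(z)\leq\frac1{2\pi}\int_0^{2\pi}f\big(z+\re(e^{i\theta}\zeta)\big)\,d\theta\qquad\text{for all $z$ and all $\zeta\in\Lambda$}.
\end{equation}
For $f$ of class $\CC^2$, we write
\[
f''(z)[\zeta]=\sum_{j,k}\partial_j\partial_kf(z)\,\zeta_j\overline{\zeta_k}.
\]
This is the Laplacian at $0$ of $\lambda\in\C\mapsto f(z+\re(\lambda\zeta))$. For such $f$, condition \eqref{eqsub} therefore means that $f''(z)[\zeta]\geq0$ for all $z$ and all $\zeta\in\Lambda$.

We denote by $\SH(\Lambda)$ the set of functions $Z(\Lambda)\to\R\cup\{+\infty\}$ that are pointwise suprema of nonempty families of continuous $\Lambda$-subharmonic functions $f$, each satisfying $f\leq C_fG$ for some constant $C_f$. Using affine functions $f$, we see that $\SH(\Lambda)$ contains all lower semicontinuous convex functions, whatever their growth.

\begin{definition}\label{defsub}
The Lagrangian $L$ is \emph{$K$-subharmonic} on $\E$ if, for every $u\in\E$ and almost every $t$, the function
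\[
z\in Z(\Lambda_K(t))\longmapsto L\big(J[u](t)+(0,0,z),t\big)
\]
belongs to $\SH(\Lambda_K(t))$.
\end{definition}

By minimality of $\Lambda_K$, it is enough to check this property with any admissible field in place of $\Lambda_K$. The next notion is the lower compactness property of \cite{ioffe}.

\begin{definition}
The Lagrangian $L$ is \emph{lower compact} on $\E$ if the negative parts of the functions $L(J[u_n],t)$ are uniformly integrable for every weakly convergent sequence $(u_n)\subset\E$.
\end{definition}

This holds if $L(x,t)\geq-\gamma(t)$ with $\gamma$ integrable. It makes $\LL:\E\to\R\cup\{+\infty\}$ well defined. Our main result is the following one.

\begin{theorem}[Tonelli-type theorem]\label{thmtonelli}
Let $K:\L^p\to\L^q$ be any bounded linear operator. Suppose that:
\begin{itemize}
\item $L$ is lower compact on $\E$;
\item $L$ is $K$-subharmonic on $\E$.
\end{itemize}
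Then $\LL$ is sequentially weakly lower semicontinuous on $\E$. If moreover $\LL$ is coercive on $\E$, it attains its minimum on $\E$.
\end{theorem}

The proof rests on the next inequality, which is established in Section~\ref{secjensen}.

\begin{proposition}[Jensen-type inequality]\label{propjensen}
Let $w_n\wto0$ in $\L^p\times\L^q$. Suppose that $(w_n)$ is polarized along a field of cones $\Lambda$ and generates a Young measure $(\nu_t)$. Then, for almost every $t$, the measure $\nu_t$ is carried by $Z(\Lambda(t))$, and
\[
\int f\,d\nu_t\geq f(0)
\]
for every continuous $\Lambda(t)$-subharmonic function $f$ on $Z(\Lambda(t))$ with $\sup f/G<\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmtonelli}]
Let $(u_n)\subset\E$ converge weakly to $\bar u\in\E$. We may assume that $\LL(u_n)$ tends to its lower limit. The sequence $w_n=(\dot u_n-\dot{\bar u},K[\dot u_n-\dot{\bar u}])$ tends weakly to $0$ and is polarized along $\Lambda_K$. After extraction, it generates a Young measure $(\nu_t)$. Since $u_n\to\bar u$ uniformly and $K[u_n]\to K[\bar u]$ in $\L^q$, the sequence $J[u_n]-J[\bar u]$ generates $\delta_0\otimes\delta_0\otimes\nu_t$.

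Set $L_k=\max(L,-k)$. By lower compactness, there are numbers $\varepsilon_k\to0$ such that $\LL(u_n)\geq\int_a^bL_k(J[u_n],t)\,dt-\varepsilon_k$ for all $n$. Hence \eqref{eqyoung} gives
\[
\lim_{n\to\infty}\LL(u_n)\geq\int_a^b\!\!\int L_k\big(J[\bar u](t)+(0,0,z),t\big)\,d\nu_t(z)\,dt-\varepsilon_k .
\]
Fix $t$ outside a null set, and let $f$ be a member of the family provided by Definition~\ref{defsub} for $\bar u$ and $t$. By Proposition~\ref{propjensen}, the inner integral is at least $\int f\,d\nu_t\geq f(0)$. Taking the supremum over $f$, we see that it is at least $L(J[\bar u](t),t)$. Letting $k\to\infty$, we obtain $\lim\LL(u_n)\geq\LL(\bar u)$.

Suppose now that $\LL$ is coercive and, to avoid a trivial case, not identically $+\infty$ on $\E$. A minimizing sequence is then bounded in the reflexive space $\W^{1,p}$. A subsequence converges weakly to a point of $\E$, and this point is a minimizer.
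\end{proof}

Let us check that Theorem~\ref{thmtonelli} contains \cite[Theorem~1]{bot}. In that result, $L$ is convex, hence $K$-subharmonic. It is also of class $\CC^1$ and regular. This means that, along each $J[u]$, the functions $L,\partial_1L,\partial_2L,\partial_3L,\partial_4L$ are integrable with the respective exponents $1,1,q',p',q'$. If $u_n\wto\bar u$, then
\[
L(J[u_n],t)\geq L(J[\bar u],t)+\nabla_xL(J[\bar u],t)\cdot(J[u_n]-J[\bar u]),
\]
and the right-hand side is uniformly integrable by H\"older's inequality. So $L$ is lower compact.

Theorems~3 and~4 of \cite{bot} are covered in the same way. For large $n$, their equicontinuity assumptions allow one to freeze the non-convex variables with an error at most $1$, and the tangent inequality is then applied in the other variables.

\subsection{Proof of the Jensen-type inequality}\label{secjensen}

For $\Phi\in\CC^2(\R^N)$, the harmonicity of $Pw$ gives $\Delta(\Phi\circ Pw)=\Phi''(Pw)[Dw]$. We start from a version of the classical identity of Hardy and P.~Stein \cite{pstein}.

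\begin{lemma}\label{lemhs}
Let $w\in\L^1(\R;\R^N)$ have compact support. Let $\Phi\in\CC^2(\R^N)$ be either convex or compactly supported, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Then
\[
\int_\R\Phi(w)\,dt=\iint_\Pi y\,\Delta(\Phi\circ Pw)\,ds\,dy .
\]
In the compactly supported case, both integrals converge absolutely.
\end{lemma}

\begin{proof}
Let $\Phi$ be convex, and set $W=Pw$ and $h(y)=\int_\R\Phi(W(s,y))\,ds$. The function $W$ and its derivatives are $O(s^{-2})$ as $|s|\to\infty$, locally uniformly in $y$. So $h$ is of class $\CC^2$ and $h''(y)=\int_\R\Delta(\Phi\circ W)\,ds\geq0$. As $y\to\infty$, both $\sup_s|W|$ and $\int_\R(|W|^2+y^2|\nabla W|^2)\,ds$ are $O(1/y)$. Hence $h(y)\to0$ and $yh'(y)\to0$, and therefore
\[
h(\varepsilon)=\int_\varepsilon^\infty(y-\varepsilon)h''(y)\,dy .
\]
As $\varepsilon\to0$, the left-hand side tends to $\int\Phi(w)$ by Jensen's inequality and Fatou's lemma. Monotone convergence applies on the right.

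If $\Phi$ has compact support, let $\Psi(z)=C(\sqrt{1+|z|^2}-1)$, with $C$ so large that $\Phi+\Psi$ is convex. The identities for $\Phi+\Psi$ and for $\Psi$ have finite terms, and we subtract them.
\end{proof}

The Hessian of $x\mapsto(1+|x|^2)^{p/2}$ is bounded from below by a positive multiple of $(1+|x|^2)^{p/2-1}\mathrm{Id}$, and likewise with $q$. In particular, $|\zeta|^2\leq CG''(z)[\zeta]$ when $z$ stays in a compact set. If $(w_n)$ is bounded in $\L^p\times\L^q$, then Lemma~\ref{lemhs} with $\Phi=G-2$ gives
\begin{equation}\label{eqenergy}
\sup_n\iint_\Pi y\,G''(Pw_n)[Dw_n]\,ds\,dy<\infty .
\end{equation}

We next localize the identity to measurable sets. Fix a smooth function $\eta:\R\to[0,1]$ with compact support in $(3/4,2)$ and with $\eta(1)=1$. The weight $\eta(P\one_B)$ is a smooth substitute for the classical sawtooth region above $B$.

\begin{lemma}\label{lemloc}
Let $w_n\wto0$ in $\L^p\times\L^q$, and let $B_n\subset B\subset(a,b)$ be measurable sets with $|B\setminus B_n|\to0$. For every $F\in\CC^2_c(\R^{2d})$,
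\[
\int_B\big(F(w_n)-F(0)\big)\,dt=\iint_\Pi y\,\eta(P\one_{B_n})\,F''(Pw_n)[Dw_n]\,ds\,dy+o(1).
\]
\end{lemma}

\begin{proof}
Write $U_n=P\one_{B_n}$, $U=P\one_B$ and $F_n=F\circ Pw_n$. We apply Lemma~\ref{lemhs} to the map $(w_n,\one_{B_n})$ and to $\Phi(z,\tau)=F(z)\eta(\tau)$:
\[
\int_{B_n}F(w_n)\,dt=\iint_\Pi y\Big(\eta(U_n)\Delta F_n+2\eta'(U_n)\nabla F_n\cdot\nabla U_n+F_n\,\eta''(U_n)|\nabla U_n|^2\Big)\,ds\,dy .
\]
Let $\mathcal H=\L^2(\Pi,y\,ds\,dy)$. Lemma~\ref{lemhs} with $\Phi(\tau)=\tau^2$ shows that $\nabla U\in\mathcal H$ and that $2\|\nabla U_n-\nabla U\|_{\mathcal H}^2=|B\setminus B_n|\to0$. Moreover $U_n\to U$, $Pw_n\to0$ and $Dw_n\to0$ pointwise on $\Pi$.

The sequence $\eta'(U_n)\nabla F_n$ is bounded in $\mathcal H$ by \eqref{eqenergy} and tends to $0$ pointwise. Hence it tends to $0$ weakly in $\mathcal H$, and the second term contributes $o(1)$. By dominated convergence and Lemma~\ref{lemhs}, the contribution of the third term tends to
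\[
F(0)\iint_\Pi y\,\eta''(U)|\nabla U|^2\,ds\,dy=F(0)\int_\R\eta(\one_B)\,dt=F(0)|B| .
\]
Finally, $F$ is bounded, so that $\int_{B\setminus B_n}F(w_n)\,dt\to0$.
\end{proof}

The proof below uses a defect measure that also records the values of $Pw_n$. This is in the spirit of H-measures \cite{tartarH} and of microlocal compactness forms \cite{rindler}, but no result from these works is needed.

\begin{proof}[Proof of Proposition~\ref{propjensen}]
\emph{Step 1: choice of the point.} Consider the measure $y\,G''(Pw_n)[Dw_n]\,ds\,dy$ on $[a,b]\times(0,\infty)$, and let $\sigma_n$ be its image under $(s,y)\mapsto(s,Pw_n(s,y))$. By \eqref{eqenergy}, we may assume that $\sigma_n$ converges vaguely to a finite measure $\sigma$ on $[a,b]\times\R^{2d}$. For $R=0,1,2,\dots$, set $\sigma^R(I)=\sigma(I\times\{|z|\geq R\})$, and let $e_R$ be the density of the absolutely continuous part of $\sigma^R$. The functions $e_R$ decrease with $R$, and $\int e_R\leq\sigma^R([a,b])\to0$. So $e_R\to0$ almost everywhere.

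Write $\dd_t=\dist(\cdot,\Lambda(t))$ and $I_\delta=[t_0-\delta,t_0+\delta]$. Almost every $t_0\in(a,b)$ has the following properties:
\begin{itemize}
\item $\sigma^R(I_\delta)/(2\delta)\to e_R(t_0)<\infty$ as $\delta\to0$, for every $R$, and $e_R(t_0)\to0$ as $R\to\infty$;
\item $t_0$ is a Lebesgue point of $t\mapsto\int F\,d\nu_t$ for every $F\in\CC_c(\R^{2d})$;
\item $t\mapsto\dd_t$ is approximately continuous at $t_0$ for the uniform norm on the unit sphere;
\item $\int G\,d\nu_{t_0}<\infty$.
\end{itemize}
The second and third properties use the separability of the spaces of continuous functions involved, and the last one follows from \eqref{eqyoung}. We fix such a point $t_0$.

\emph{Step 2: compactly supported functions.} Let $F\in\CC^2_c(\R^{2d})$, $R\in\N$ and $\kappa\geq0$ satisfy
\begin{equation}\label{eqhyp}
F''(z)[\zeta]\geq-\kappa\,\one_{\{|z|\geq R\}}\,G''(z)[\zeta]\qquad\text{for all }z\in\R^{2d},\ \zeta\in\Lambda(t_0).
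\end{equation}
We claim that
\begin{equation}\label{eqclaim}
\int F\,d\nu_{t_0}\geq F(0)-\kappa\,e_R(t_0).
\end{equation}

Let $Q$ be the support of $F$. For $z\in Q$, the Hermitian forms $F''(z)+\kappa\one_{\{|z|\geq R\}}G''(z)$ are uniformly bounded, and they are nonnegative on $\Lambda(t_0)$. Comparing $\zeta\in\C^{2d}$ with a nearest point of $\Lambda(t_0)$, we see that their values at $\zeta$ are at least $-C|\zeta|\dd_{t_0}(\zeta)$. For $\varepsilon>0$ and small $\delta>0$, let
\[
B=\{t\in I_\delta:\ |\dd_t(\zeta)-\dd_{t_0}(\zeta)|\leq\varepsilon|\zeta|\text{ for all }\zeta\},\qquad \dd_B=\inf_{t\in B}\dd_t .
\]
Then $|\zeta|\dd_{t_0}(\zeta)\leq2\varepsilon|\zeta|^2+\varepsilon^{-1}\dd_B(\zeta)^2$. Hence, for all $z$ and all $\zeta$,
\begin{equation}\label{eqpoint}
F''(z)[\zeta]\geq-\one_Q(z)\big(\kappa\one_{\{|z|\geq R\}}+C\varepsilon\big)G''(z)[\zeta]-C\varepsilon^{-1}\dd_B(\zeta)^2,
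\end{equation}
where $C$ depends neither on $\varepsilon$ nor on $\delta$.

Since $(w_n)$ is polarized, there are numbers $\tau_n\to0$ such that the sets $B_n=\{t\in B:S_\Lambda(w_n)(t)\leq\tau_n\}$ satisfy $|B\setminus B_n|\to0$. Consider a point $(s,y)$ where $\eta(P\one_{B_n})\neq0$, so that $P\one_{B_n}(s,y)>3/4$. The Poisson kernel at $(s,y)$ gives mass $1/2$ to each side of $s$, hence $s\in I_\delta$. It gives mass $1/2$ to the complement of $(s-y,s+y)$ and is bounded by $1/(\pi y)$, hence $|B_n\cap(s-y,s+y)|\geq\pi y/4$. By Fubini's theorem,
\begin{align*}
\iint_\Pi y\,\eta(P\one_{B_n})\,\dd_B(Dw_n)^2\,ds\,dy
&\leq\frac4\pi\iint_\Pi\int_{B_n\cap(s-y,s+y)}\dd_t(Dw_n(s,y))^2\,dt\,ds\,dy\\
&=\frac4\pi\int_{B_n}S_\Lambda(w_n)^2\,dt\longrightarrow0 .
\end{align*}
We now insert \eqref{eqpoint} in Lemma~\ref{lemloc}. Since $\limsup\sigma_n(X)\leq\sigma(X)$ for every compact set $X$, we get
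\[
\int_B\Big(\int F\,d\nu_t-F(0)\Big)dt\geq-\kappa\,\sigma^R(I_\delta)-C\varepsilon\,\sigma^0(I_\delta).
\]
We divide by $2\delta$ and let $\delta\to0$, noting that $|B|/(2\delta)\to1$. Then we let $\varepsilon\to0$. This gives \eqref{eqclaim}.

\emph{Step 3: functions on $\R^{2d}$.} Let $f$ be continuous and $\Lambda(t_0)$-subharmonic on $\R^{2d}$, with $f\leq CG$. We prove that $\int f\,d\nu_{t_0}\geq f(0)$. Property \eqref{eqsub} is preserved by taking the maximum with a constant, by adding a constant and by mollification. Since $\int G\,d\nu_{t_0}<\infty$, monotone and dominated convergence reduce the problem to a smooth $f\geq0$. After scaling, $0\leq f\leq G$.

Let $\chi:\R^d\to[0,1]$ be smooth, with $\chi(x)=0$ for $|x|\leq1$ and $\chi(x)=1$ for $|x|\geq2$. For an integer $R\geq1$, set
\[
G_R(z)=2\chi(z_3/R)(1+|z_3|^2)^{p/2}+2\chi(z_4/R)(1+|z_4|^2)^{q/2}.
\]
The derivatives of $\chi(x/R)$ are supported in $\{R\leq|x|\leq2R\}$. So the Hessian of the first term has norm at most $C(1+|z_3|^2)^{p/2-1}\one_{\{|z_3|\geq R\}}$, and similarly for the second term. Thus there is a constant $\kappa$, independent of $R$, such that
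\[
G_R''(z)[\zeta]\leq\kappa\,\one_{\{|z|\geq R\}}\,G''(z)[\zeta]\qquad\text{for all }z,\zeta .
\]
Choose a smooth convex function $\phi$ with $\phi(\tau)=0$ for $\tau\leq-2$ and $\phi(\tau)=\tau+1$ for $\tau\geq0$, so that $0\leq\phi'\leq1$. Let $F=\phi(f-G_R)$. Since $2G-G_R$ is bounded, $f-G_R$ tends to $-\infty$ at infinity, and $F$ has compact support. For $\zeta\in\Lambda(t_0)$ we have $f''[\zeta]\geq0$, so that
\[
F''[\zeta]\geq\phi'(f-G_R)\big(f''[\zeta]-G_R''[\zeta]\big)\geq-\kappa\,\one_{\{|z|\geq R\}}\,G''[\zeta].
\]
This is \eqref{eqhyp}. As $F\leq f+1$ and $F(0)=f(0)+1$, inequality \eqref{eqclaim} gives $\int f\,d\nu_{t_0}\geq f(0)-\kappa e_R(t_0)$. It remains to let $R\to\infty$.

\emph{Step 4: functions on $Z=Z(\Lambda(t_0))$.} The function $-\dist(\cdot,Z)$ satisfies \eqref{eqsub} with equality. By Step~3, $\nu_{t_0}$ is carried by $Z$.

Suppose that $p\leq q$, the other case being symmetric, and let $Y=\R^d\times\{0\}$. Choose a linear projection $\mathrm{pr}$ of $\R^{2d}$ onto $Z$ whose kernel contains a complement of $Y\cap Z$ in $Y$. Then $\mathrm{pr}(Y)\subset Y$, so the second component of $\mathrm{pr}(z)$ depends on $z_4$ only. It follows that $G\circ\mathrm{pr}\leq CG$. If $f$ is as in the statement, Step~3 applies to $f\circ\mathrm{pr}$, which coincides with $f$ on $Z$.
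\end{proof}

\section{Necessity of the subharmonicity condition}\label{sec3}

We now compute the wave cone for a class of operators, and we show that Theorem~\ref{thmtonelli} is optimal for them.

\subsection{Slowly oscillating operators}

A \emph{Mikhlin symbol} is a function $m\in\CC^1((0,\infty);\C)$ such that $|m(\xi)|+\xi|m'(\xi)|$ is bounded. We extend it by $m(-\xi)=\overline{m(\xi)}$. With the convention $\hat v(\xi)=\int e^{-i\xi t}v(t)\,dt$, the Fourier multiplier $T_m$ with symbol $m$ preserves real functions. By Mikhlin's theorem \cite[Chapter~IV]{stein}, it is bounded on $\L^\rho(\R)$ for $1<\rho<\infty$. The symbol $m$ is \emph{slowly oscillating} if
\[
\lim_{\lambda\to+\infty}\big(m(\lambda\xi)-m(\lambda)\big)=0\qquad\text{for every }\xi>0 .
\]
By equicontinuity, this limit is then locally uniform in $\xi$.

\begin{definition}
The operator $K$ is \emph{of Mikhlin type} if
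\begin{equation}\label{eqK}
K[v](t)=\sum_{j=1}^\ell A_j(t)\,T_{m_j}[v](t)+K_0[v](t),\qquad t\in(a,b),
\end{equation}
where $A_j\in\L^\infty(a,b;\R^{d\times d})$, the $m_j$ are Mikhlin symbols and $K_0$ is compact from $\L^p$ to $\L^1$. It is \emph{slowly oscillating} if, in addition, all the $m_j$ are.
\end{definition}

For such an operator, let $\Sigma\subset\C^\ell$ be the compact set of cluster values of $\mathbf m(\xi)=(m_1(\xi),\dots,m_\ell(\xi))$ as $\xi\to+\infty$. We set
\[
M_\mu(t)=\sum_{j=1}^\ell\mu_jA_j(t)\quad(\mu\in\C^\ell),\qquad
\Lambda^\Sigma(t)=\big\{(c,M_\mu(t)c):\ c\in\C^d,\ \mu\in\Sigma\big\}.
\]
Since $\Sigma$ is compact, $\Lambda^\Sigma$ is a field of cones. The next lemma says that $K$ acts on complex gradients as a multiplication. It is akin to the classical compactness of commutators \cite{cordes}.

\begin{lemma}\label{lemsymb}
If $K$ is slowly oscillating and $v_n\wto0$ in $\L^p$, then
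\begin{equation}\label{eqsymb}
\big\|D(K[v_n])-M_{\mathbf m(1/y)}(t)\,Dv_n\big\|_t\longrightarrow0\quad\text{in measure on }(a,b).
\end{equation}
\end{lemma}

\begin{proof}
If $h_n\wto0$ in $\L^p(\R)$, then $Dh_n\to0$ pointwise, and $|Dh_n|\leq Cy^{-1-1/p}$ by H\"older's inequality. By dominated convergence,
\begin{equation}\label{eqtop}
\|\one_{\{y>\delta\}}Dh_n\|_t\to0\qquad\text{for all }t\in\R,\ \delta>0 .
\end{equation}
If moreover the $h_n$ vanish on a common neighborhood of $t$, then the $Dh_n$ are uniformly bounded near $(t,0)$, and so $\|Dh_n\|_t\to0$.

Let $g_{j,n}=T_{m_j}[v_n]$, which tends weakly to $0$ in $\L^p(\R)$. The function inside \eqref{eqsymb} equals
\[
D(K_0[v_n])+\sum_j\big(D(A_jg_{j,n})-A_j(t)Dg_{j,n}\big)+\sum_jA_j(t)\big(Dg_{j,n}-m_j(1/y)Dv_n\big).
\]
We treat the three kinds of terms in turn, and we drop the index $j$.

The sequence $K_0[v_n]$ tends to $0$ in $\L^1$, and it is bounded in $\L^{\min(p,q)}$ by \eqref{eqK}. So it tends to $0$ in $\L^r$, and \eqref{eqarea} settles the first term.

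The second term is $D\big((A-A(t))g_n\big)$. If $A$ is a step function, its norm $\|\cdot\|_t$ tends to $0$ at every $t$ which is not a jump point, by the first paragraph. For a general $A$, \eqref{eqarea} and H\"older's inequality give
\[
\Big(\int_a^b\|D(Ag_n)-A(t)Dg_n\|_t^r\,dt\Big)^{1/r}\leq C\|A\|_{\L^\rho}\|g_n\|_{\L^p(\R)},\qquad\frac1\rho=\frac1r-\frac1p .
\]
Since step functions are dense in $\L^\rho$, convergence in measure follows.

For the third term, set $X(v)(t)=\|D(T_m[v])-m(1/y)Dv\|_t$. The map $X$ is sublinear, and it is bounded on $\L^r(\R)$ by \eqref{eqarea}. The Fourier transform of $Dv(\cdot,y)$ is $2i\xi e^{-y\xi}\one_{\{\xi>0\}}\hat v(\xi)$. For $v\in\L^2$, the theorems of Fubini and Plancherel thus give
\[
\int_\R X(v)^2\,dt=C\int_0^\infty|\hat v(\xi)|^2\omega(\xi)\,d\xi,\qquad
\omega(\xi)=\int_0^\infty|m(\xi)-m(\xi/\tau)|^2\,\tau e^{-2\tau}\,d\tau .
\]
The function $\omega$ is bounded, and it tends to $0$ at $+\infty$ because $m$ is slowly oscillating. If $h_n\wto0$ in $\L^2(a,b;\R^d)$, then $\hat h_n\to0$ pointwise and boundedly, and therefore $X(h_n)\to0$ in $\L^2$.

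To pass to $\L^p$, let $v_n^k=v_n\one_{\{|v_n|\leq k\}}$, so that $\|v_n-v_n^k\|_{\L^r}\leq Ck^{1-p/r}$. From any subsequence we can extract another one along which $v_n^k\wto v^k$ in $\L^2$ for every $k$. As $v_n\wto0$, we also have $\|v^k\|_{\L^r}\leq Ck^{1-p/r}$. The inequality
\[
X(v_n)\leq X(v_n^k-v^k)+X(v_n-v_n^k+v^k)
\]
shows that $\limsup_n\|X(v_n)\|_{\L^r(a,b)}\leq Ck^{1-p/r}$ along this subsequence. Since $k$ is arbitrary, $X(v_n)\to0$ in $\L^r(a,b)$.
\end{proof}

\begin{proposition}\label{propcone}
If $K$ is slowly oscillating, then $\Lambda_K(t)=\Lambda^\Sigma(t)$ for almost every $t$.
\end{proposition}

\begin{proof}
Let $v_n\wto0$ in $\L^p$ and $w_n=(v_n,K[v_n])$. We have
\[
\dist(Dw_n,\Lambda^\Sigma(t))\leq\big|D(K[v_n])-M_{\mathbf m(1/y)}(t)Dv_n\big|+C\dist(\mathbf m(1/y),\Sigma)\,|Dv_n| .
\]
The factor $\dist(\mathbf m(1/y),\Sigma)$ is bounded and tends to $0$ with $y$. By \eqref{eqsymb}, \eqref{eqtop} and \eqref{eqarea}, the field $\Lambda^\Sigma$ is admissible. Hence it contains $\Lambda_K$.

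Conversely, fix $c\in\C^d$ and $\mu\in\Sigma$, and choose $\lambda_n\to+\infty$ with $\mathbf m(\lambda_n)\to\mu$. Take $v_n(t)=\re(e^{i\lambda_nt}c)$ on $(a,b)$. Along a subsequence, $S_{\Lambda_K}(w_n)(t)$ and the quantity \eqref{eqsymb} tend to $0$ for almost every $t\in(a,b)$. Fix such a $t$. The set $\Gamma(t)\cap\{1<\lambda_ny<2\}$ has area $3\lambda_n^{-2}$, so it contains a point $(s_n,y_n)$ at which
\[
\dist(Dw_n,\Lambda_K(t))+\big|D(K[v_n])-M_{\mathbf m(1/y_n)}(t)Dv_n\big|=o(\lambda_n).
\]
At this point $Dv_n=\beta_nc+O(1)$, where $\beta_n=i\lambda_ne^{i\lambda_n(s_n+iy_n)}$ and the error comes from the cut-off outside $(a,b)$. We have $|\beta_n|\geq e^{-2}\lambda_n$ and $\mathbf m(1/y_n)\to\mu$. Dividing by $\beta_n$ and passing to the limit, we find $(c,M_\mu(t)c)\in\Lambda_K(t)$. We conclude by letting $(c,\mu)$ run through a countable dense set.
\end{proof}

\subsection{A necessary and sufficient condition}

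The functional $\LL$ need not depend on all the values of $L$. For instance, $K=\mathrm{Id}$ forces $x_2=x_1$ and $x_4=x_3$. To identify the relevant values, fix a countable dense $\mathbb Q$-linear subspace $\mathcal D$ of $\W^{1,p}$ and set
\[
V(t)=\overline{\{J[u](t):u\in\mathcal D\}}\subset(\R^d)^4 .
\]
For almost every $t$, this is a linear subspace. By density, each $u\in\W^{1,p}$ satisfies $J[u](t)\in V(t)$ almost everywhere. In particular, up to a null set, $V$ does not depend on $\mathcal D$.

\begin{theorem}\label{thmiff}
Suppose that:
\begin{itemize}
\item $K$ is slowly oscillating, and
\begin{equation}\label{eqU}
\text{the family }\{|K[v]|^q:\ \|v\|_{\L^\infty}\leq1\}\text{ is uniformly integrable;}
\end{equation}
\item $L$ is measurable in $t$, continuous in $x$, and satisfies
\begin{equation}\label{eqgrowth}
-\gamma(t)\leq L(x,t)\leq\psi(x_1)\big(\gamma(t)+|x_2|^q+|x_3|^p+|x_4|^q\big)
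\end{equation}
with $\gamma\geq0$ integrable and $\psi\geq0$ continuous.
\end{itemize}
Then the following assertions are equivalent:
\begin{enumerate}
\item[(i)] $\LL$ has a minimizer on every nonempty weakly closed set $\E\subset\W^{1,p}$ on which it is coercive;
\item[(ii)] $\LL$ is sequentially weakly lower semicontinuous on $\W^{1,p}$;
\item[(iii)] for almost every $t$ and for all $x\in V(t)$, $c\in\C^d$ and $\mu\in\Sigma$,
\begin{equation}\label{eqmean}
L(x,t)\leq\frac1{2\pi}\int_0^{2\pi}L\big(x_1,x_2,x_3+\re(e^{i\theta}c),x_4+\re(e^{i\theta}M_\mu(t)c),t\big)\,d\theta ;
\end{equation}
\item[(iv)] $L$ is $K$-subharmonic on $\W^{1,p}$.
\end{enumerate}
The implications {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} hold for every $K$ of Mikhlin type satisfying \eqref{eqU}.
\end{theorem}

Assumption \eqref{eqU} only concerns $K_0$, because each $A_jT_{m_j}$ is bounded from $\L^\infty$ to $\L^{2q}$. It holds, for example, when $K_0$ is compact from $\L^p$ to $\L^q$.

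\begin{proof}
(i)$\Rightarrow$(ii). By \eqref{eqgrowth} and dominated convergence, $\LL$ is finite and continuous on every segment of $\W^{1,p}$. If (ii) fails, there are $u_n\wto u$ and $\beta\in\R$ with $\LL(u_n)<\beta<\LL(u)$ for all $n\geq1$. Choose $\tilde u_n$ on the segment $[u,u_n]$ with $\LL(\tilde u_n)=\beta+(\LL(u)-\beta)/n$. Then $\tilde u_n\wto u$, so $\E=\{u\}\cup\{\tilde u_n:n\geq1\}$ is weakly compact. Being bounded, it is a set on which $\LL$ is coercive. The infimum of $\LL$ on $\E$ is $\beta$, and it is not attained.

(ii)$\Rightarrow$(iii). Fix $u\in\mathcal D$, $c\in\C^d$, $\mu\in\Sigma$ and a measurable set $B\subset(a,b)$. Choose $\lambda_n\to+\infty$ with $\mathbf m(\lambda_n)\to\mu$, and set
\[
v_n(t)=\one_B(t)\re(e^{i\lambda_nt}c),\qquad u_n(t)=u(t)+\int_a^tv_n .
\]
Then $u_n\wto u$. A Mikhlin symbol satisfies $m(\lambda+\xi)-m(\lambda)\to0$ as $\lambda\to+\infty$, for each $\xi\in\R$. By Plancherel's theorem,
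\begin{equation}\label{eqwave}
\big\|T_m[e^{i\lambda t}h]-m(\lambda)e^{i\lambda t}h\big\|_{\L^2(\R)}\longrightarrow0\qquad(\lambda\to+\infty,\ h\in\L^2(\R;\C)).
\end{equation}
With $\zeta(t)=(c,M_\mu(t)c)$, it follows that
\[
J[u_n]-J[u]-\big(0,0,\one_B\re(e^{i\lambda_nt}\zeta(t))\big)\longrightarrow0\quad\text{in measure}.
\]
The sequence $e^{i\lambda_nt}$ generates the uniform measure on the unit circle. The functions $L(J[u_n],t)$ are uniformly integrable by \eqref{eqU}, \eqref{eqgrowth} and the convergence of $K[u_n]$ in $\L^q$. Hence
\[
\LL(u_n)-\LL(u)\longrightarrow\int_B\Big(\frac1{2\pi}\int_0^{2\pi}L\big(J[u]+(0,0,\re(e^{i\theta}\zeta(t))),t\big)\,d\theta-L(J[u],t)\Big)dt .
\]
By (ii), this limit is nonnegative for every $B$. So \eqref{eqmean} holds at $x=J[u](t)$ for almost every $t$. We let $u$ run through $\mathcal D$ and $(c,\mu)$ through a countable dense set, and we use the continuity of $L$ in $x$.

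(iii)$\Rightarrow$(iv). The Lagrangian $-\min(1,\dist(x,V(t)))$ satisfies \eqref{eqgrowth}, and its functional vanishes identically. By the previous implication, it satisfies \eqref{eqmean} at $x=0$. This means that $(0,0,z)\in V(t)$ for all $z\in Z(\Lambda^\Sigma(t))$ and almost every $t$. Thus, for each $u$ and almost every $t$, all the points $J[u](t)+(0,0,z)$ with $z\in Z(\Lambda^\Sigma(t))$ lie in $V(t)$. By (iii), \eqref{eqgrowth} and Proposition~\ref{propcone}, the function in Definition~\ref{defsub} is continuous, $\Lambda_K(t)$-subharmonic and bounded from above by a multiple of $G$.

(iv)$\Rightarrow$(i). This is Theorem~\ref{thmtonelli}.
\end{proof}

\section{Application to kernel operators and singular integrals}\label{sec4}

\subsection{Kernel operators and fractional integrals}

We call $K:\L^p\to\L^q$ a \emph{kernel operator} if
\[
K[v](t)=\int_a^bk(t,s)v(s)\,ds,
\]
where $k$ is a measurable matrix-valued function such that $\int_a^b|k(t,s)||v(s)|\,ds<\infty$ almost everywhere, for each $v\in\L^p$. Assumption \eqref{eqU} then holds as soon as
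\begin{equation}\label{eqk}
t\longmapsto\int_a^b|k(t,s)|\,ds\quad\text{belongs to }\L^q(a,b;\R).
\end{equation}
All the operators of \cite[Section~4]{bot} are kernel operators satisfying \eqref{eqk}. They include the integrals of Riemann--Liouville, of fixed or variable order, and of Hadamard.

Compactness properties of the following kind are classical, see \cite{hs,sw}. We include a short proof.

\begin{lemma}\label{lemkernel}
A kernel operator is compact from $\L^p$ to $\L^1$.
\end{lemma}

\begin{proof}
For almost every $t$, the function $k(t,\cdot)$ is integrable. So $K$ maps weakly$^*$ convergent sequences of $\L^\infty$ to almost everywhere convergent ones, and the image of a ball of $\L^\infty$ is compact in measure.

Let $|K|$ be the operator with kernel $|k|$. Let $(v_n)$ be any sequence in the unit ball of $\L^p$, and set $g_n=|v_n|\one_{\{|v_n|>n\}}$. Then $g_n\wto0$ in $\L^p$. We claim that $|K|g_n\to0$ in measure. Otherwise $\int\min(1,|K|g_n)\geq\varepsilon>0$ along a subsequence. By Mazur's lemma, this subsequence has convex combinations $\tilde g_n$ with $\sum\|\tilde g_n\|_{\L^p}<\infty$. Then $\sum|K|\tilde g_n$ is finite almost everywhere, so $\int\min(1,|K|\tilde g_n)\to0$. But these integrals are at least $\varepsilon$ by concavity, which proves the claim.

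The image of the unit ball of $\L^p$ is therefore approximated in measure, uniformly, by images of balls of $\L^\infty$. So it is totally bounded in measure. Being bounded in $\L^q$, it is relatively compact in $\L^1$.
\end{proof}

\begin{corollary}
If $K$ is a kernel operator, then $\Lambda_K=\C^d\times\{0\}$, and every Lagrangian convex in $x_3$ is $K$-subharmonic. If moreover \eqref{eqk} holds and $L$ is as in Theorem~\ref{thmiff}, then assertion {\rm(i)} holds if and only if, for almost every $t$, the restriction of $L(\cdot,t)$ to $V(t)$ is convex in $x_3$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lemkernel}, $K$ is slowly oscillating with $M_\mu=0$. We apply Proposition~\ref{propcone} and Theorem~\ref{thmiff}. Convexity in $x_3$ implies \eqref{eqmean}. Conversely, take $c$ real in \eqref{eqmean}. The restriction of $L$ to a line of direction $(0,0,c,0)$ in $V(t)$ then has convex mollifications, so it is convex.
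\end{proof}

The sufficiency part of this corollary also follows from Lemma~\ref{lemkernel} and \cite{ioffe}. This is no longer so in the cases below.

\subsection{Singular integral operators}

The Hilbert transform
\[
H[v](t)=\frac1\pi\,\mathrm{p.v.}\!\int_a^b\frac{v(s)}{t-s}\,ds
\]
is the multiplier whose symbol equals $-i$ on $(0,\infty)$.

\begin{corollary}\label{corH}
Let $q\leq p$ and $K=A_1+A_2H+K_0$, where $A_1,A_2\in\L^\infty(a,b;\R^{d\times d})$ and $K_0$ is a kernel operator satisfying \eqref{eqk}. Let $L$ be as in Theorem~\ref{thmiff}. Then assertion {\rm(i)} holds if and only if, for almost every $t$ and all $x\in V(t)$, the function
\[
\alpha+i\beta\in\C^d\longmapsto L\big(x_1,x_2,x_3+\alpha,x_4+A_1(t)\alpha+A_2(t)\beta,t\big)
\]
is plurisubharmonic. For $K=H$, this means that $L$ is plurisubharmonic in $x_3+ix_4$, for almost every $t$ and all $(x_1,x_2)$.
\end{corollary}

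\begin{proof}
The set $\Sigma$ is a single point, and $M_\mu=A_1-iA_2$. Hence $\re(M_\mu c)=A_1\re c+A_2\im c$. Recall from the proof of Theorem~\ref{thmiff} that $V(t)$ contains $\{(0,0)\}\times Z(\Lambda^\Sigma(t))$. So (iii) is exactly the sub-mean inequality for the above functions on all circles contained in complex lines.

For $K=H$, we have $Z(\Lambda^\Sigma(t))=\R^{2d}$. Moreover, the values $(u(t),H[u](t))$ span $\R^{2d}$, as one sees with constants and with countably many bump functions, some of which are supported to the left of $t$. Thus $V(t)=(\R^d)^4$ almost everywhere.
\end{proof}

\subsection{Examples of non-convex Lagrangians}

In the examples below, $\E=\{u\in\W^{1,p}:u(a)=u_0\}$, possibly with a second condition at $b$, and $h(x_1,x_2,t)\geq0$ is any normal integrand. Each Lagrangian satisfies $L\geq c_0|x_3|^p-C$ with $c_0>0$. So it is lower compact, and $\LL$ is coercive on $\E$.

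\begin{example}
Let $d=1$ and $K=H$. Given any $\omega_1,\dots,\omega_N\in\C$, take $p=q=2N$ and
\[
L=\prod_{j=1}^N|x_3+ix_4-\omega_j|^2+h(x_1,x_2,t).
\]
The first term is subharmonic in $x_3+ix_4$, so Theorem~\ref{thmtonelli} provides a minimizer. With the four wells $\pm1,\pm i$ and a suitable $h$, this Lagrangian is convex in none of its variables. With the two wells $\pm1$ and $h=x_1^2$, we obtain a minimizer of
\[
\int_a^b\big|(\dot u+iH[\dot u])^2-1\big|^2+u^2\,dt,\qquad u(a)=u(b)=0 .
\]
If $H$ is replaced by $0$, this becomes Bolza's classical problem with no minimizer.
\end{example}

\begin{example}
Let $p=q$ and $K=T_m$, with $m(\xi)=\sin\log\log(e+\xi)$. This symbol is slowly oscillating, and $\Sigma=[-1,1]$. Inequality \eqref{eqmean} amounts to convexity along the directions $(0,0,c,\mu c)$ with $c\in\R^d$ and $|\mu|\leq1$. Hence $L=f(x_3,x_4)+h$ yields a minimizer whenever $f$ is a rank-one convex function of the $d\times2$ matrix with columns $x_3,x_4$, with $c_0|x_3|^p-C\leq f\leq CG$. Quasiconvexity of $f$ is not required.
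\end{example}

\begin{example}
Theorem~\ref{thmtonelli} also goes beyond convexity for operators with no symbol. Let $d=2$, let $K_1:\L^p\to\L^q(a,b;\R)$ be any bounded operator, and set $K[v]=(K_1[v],H[K_1[v]])$. Proposition~\ref{propcone}, applied to $H$ on $\L^q(a,b;\R)$, shows that the constant field $\C^2\times\C(1,-i)$ is admissible for $K$. So $L=|x_3|^p+g(x_4)+h$ yields a minimizer for every continuous subharmonic function $g$ on $\R^2$ with $0\leq g\leq C(1+|x_4|^q)$.
\end{example}

\section{Optimality of the class of Section~\ref{sec3}}\label{sec5}

Condition (iii) of Theorem~\ref{thmiff} is necessary for every Mikhlin multiplier. We show here that its sufficiency forces slow oscillation. The Lagrangian is an adaptation of the construction of \v{S}ver\'ak \cite{sverak}.

\begin{theorem}\label{thmsharp}
Let $d=6$, $p=q=4$ and $K=T_m$, where $m$ is a Mikhlin symbol which is not slowly oscillating. There is a polynomial Lagrangian $L=f(x_3,x_4)$ of degree four that satisfies \eqref{eqgrowth} and satisfies \eqref{eqmean} at every point, but for which assertions {\rm(i)} and {\rm(ii)} fail.
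\end{theorem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, there are $\lambda_n\to+\infty$ such that $m(\lambda_n\,\cdot)$ converges locally uniformly on $(0,\infty)$ to a non-constant continuous function $m_\infty$. The continuous map $h=(\re m_\infty,|\im m_\infty|)$ is not constant either, so it takes uncountably many values. It takes only countably many on the open set where it is locally constant. Hence there are two points $\xi_1,\xi_2$ outside this set with $h(\xi_1)\neq h(\xi_2)$.

Let $\xi_3=\xi_1+\xi_2$. If $h(\xi_3)=h(\xi_1)$, we replace $(\xi_1,\xi_2)$ by $(\xi_1+\delta,\xi_2-\delta)$, where $|\delta|$ is small and $h(\xi_1+\delta)\neq h(\xi_1)$. We proceed symmetrically if $h(\xi_3)=h(\xi_2)$. In all cases, the three values $h(\xi_j)$ are now distinct. With $\mu_j=m_\infty(\xi_j)$, this means that the three sets $\{\mu_j,\overline{\mu_j}\}$ are pairwise disjoint.

We identify $\R^6$ with $\C^3$, with coordinates $x^1,x^2,x^3$, and we set $\Theta x=(\mu_1x^1,\mu_2x^2,\mu_3x^3)$. For $z=(z_3,z_4)$, define
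\[
g(z)=-\re\big(z_3^1\,z_3^2\,\overline{z_3^3}\big),\qquad Q(z)=|z_4-\Theta z_3|^2,\qquad
f(z)=g(z)+\varepsilon(|z|^2+|z|^4)+kQ(z).
\]
Let $v_n(t)=(e^{i\lambda_n\xi_jt})_{j=1,2,3}$, which tends weakly to $0$. At the point $(v_n(t),\Theta v_n(t))$, we have $g=-1$ and $Q=0$, and $|z|$ is a fixed number. We fix $\varepsilon>0$ so small that $f(v_n,\Theta v_n)\leq-1/2$, whatever $k$. By \eqref{eqwave}, $K[v_n]-\Theta v_n$ tends to $0$ in $\L^2$. Being bounded in $\L^8$, it tends to $0$ in $\L^4$. The functions $u_n(t)=\int_a^tv_n$ therefore satisfy
\[
u_n\wto0,\qquad\limsup_{n\to\infty}\LL(u_n)\leq-\frac{b-a}2<0=\LL(0).
\]
For $k\geq0$, the polynomial $f$ is bounded from below and satisfies \eqref{eqgrowth}. So (ii) fails, and (i) fails too by Theorem~\ref{thmiff}.

It remains to choose $k$. Let $\zeta=(c,\mu c)$ with $c\in\C^6$ and $\mu\in\Sigma$. Under our identification, there are $\alpha,\beta\in\C^3$ such that
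\[
\re(e^{i\theta}\zeta)=\big(\alpha e^{i\theta}+\beta e^{-i\theta},\ \mu\alpha e^{i\theta}+\bar\mu\beta e^{-i\theta}\big)\qquad\text{for all }\theta .
\]
If $Q''[\zeta]=0$, this curve lies in $\{Q=0\}$. Then $(\mu-\mu_j)\alpha^j=(\bar\mu-\mu_j)\beta^j=0$ for $j=1,2,3$, so $(\alpha^j,\beta^j)\neq0$ for at most one index $j$. Since $g$ is real-affine in each coordinate $z_3^j$, we get $g''(z)[\zeta]=0$ for all $z$.

Let $f_0=f-kQ$, which does not depend on $k$. Since $g$ is cubic, the Hessian of $f_0$ is positive definite outside some ball $\{|z|\leq R\}$. On the compact set $\{|z|\leq R\}\times\{\zeta\in\Lambda^\Sigma:|\zeta|=1\}$, the continuous function $f_0''(z)[\zeta]$ is positive wherever the nonnegative function $Q''[\zeta]$ vanishes. For $k$ large, we thus have $f''(z)[\zeta]\geq0$ for all $z$ and all $\zeta\in\Lambda^\Sigma$. This gives \eqref{eqmean} at every point.
\end{proof}

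\section{Conclusion and perspectives}\label{sec6}

Subharmonicity along the wave cone can replace convexity for every bounded operator $K$, and under the assumptions of Theorem~\ref{thmiff} nothing weaker will do.

\subsection{An operator for which the condition is not necessary}

Necessity does not extend to all operators. Take $d=1$, $p=q$ and the substitution operator $K[v]=v\circ\varphi$ considered in \cite{bot}, where $\varphi\neq\mathrm{id}$ is an increasing $\CC^1$-diffeomorphism of $[a,b]$. The Lagrangian $L=\cos x_3-\dot\varphi(t)\cos x_4$ gives $\LL=0$. If $L$ were $K$-subharmonic on $\W^{1,p}$, so would be $\one_B(t)L$ for every interval $B$. But when $B$ and $\varphi(B)$ are disjoint, the functional $\int_B\cos\dot u-\int_{\varphi(B)}\cos\dot u$ is not weakly lower semicontinuous at $0$, contrary to Theorem~\ref{thmtonelli}. Functionals with a deviating argument are studied in \cite{ds}.

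\subsection{Open questions}

Three problems are left open here:
\begin{itemize}
\item to find an exact condition for operators that combine singular integrals and substitutions;
\item to decide whether the phenomenon of Theorem~\ref{thmsharp} occurs in every dimension $d<6$;
\item to describe, for a slowly oscillating $K$, the relaxation of $\LL$ when \eqref{eqmean} fails.
\end{itemize}

\end{document}
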